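\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\def\bbn{{\mathbb N}}
\def\bbr{{\mathbb R}}
\def\bbz{{\mathbb Z}}
\def\calp{{\mathcal P}}
\def\ep{\epsilon}
\def\remk{\medskip\noindent{\bf Remark.~~}}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exam}[dfn]{Example}
\theoremstyle{plain}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{coro}[dfn]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Hill's Shannon Information Theorem for Conflations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\it conflation} of probability distributions $P_1,\dots,P_n$ on the real line is the limit of their normalized products over finer and finer dyadic grids. Hill proved that if the total masses of the unnormalized products have a positive limit $c$, then the conflation exists and is the only distribution that minimizes the maximum loss of Shannon information, the minimum being $\log_2(1/c)$. This note gives a short, self-contained proof of the full theorem. Existence comes from one application of bounded convergence, the bound on the loss from one inclusion of events, and uniqueness from one comparison of total masses. For $n\ge2$, the hypothesis $c>0$ holds exactly when the inputs have a common atom, and without it every distribution has infinite maximum loss.
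\end{abstract}

\section{Introduction}

{\it Conflation} was introduced by Hill \cite{H} to summarize, in one probability distribution, the findings $P_1,\dots,P_n$ of independent experiments on the same quantity. Averaging and the other usual rules for pooling opinions (see \cite{GZ}) return $P$ when every input is $P$. Conflation instead multiplies the probabilities that the inputs give to each small interval and then normalizes, so that experiments which agree reinforce one another. Its main justification is \cite[Theorem~4.3]{H}: provided the total mass of these products does not tend to zero as the intervals shrink, the conflation exists, and in the worst case over all events it loses strictly less Shannon information than any other distribution. (Numbered references to \cite{H} are to the arXiv version.)

The proof in \cite{H} first constructs the limit of the products by a monotonicity estimate and the selection of a vaguely convergent subsequence, and checks separately that no mass escapes. The lower bound on the loss then uses an approximation and Lyapounov's theorem on the range of a vector measure. Uniqueness uses a second approximation, and the upper bound uses a passage from unions of dyadic intervals to Borel sets. Shorter arguments were later sketched by Hill and Miller \cite{HM} for two normal inputs, and by Hill and Dall'Aglio \cite[Theorem~3.5]{HD} for two discrete inputs. Both start from the product formula for the conflation, reduce to small events, and balance the resulting ratios. Neither treats general inputs or the existence of the limit.

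The proof below writes the limit down at the outset. For arbitrary inputs it is the measure
$$A\longmapsto \Pr(X_1=\cdots=X_n\in A),$$
where the $X_i$ are independent with distributions $P_i$. The upper bound on the loss then says only that if the $X_i$ have a common value in $A$, they all lie in $A$. The lower bound and uniqueness for competing distributions come together from a comparison of total masses. No monotonicity estimate, subsequence, vector measure or extension to Borel sets is needed, and no result of \cite{H} is used.

The ingredients are familiar. The interpretation of conflation as conditioning on $X_1=\cdots=X_n$ is due to Hill, who offers it as intuition in general and proves it for discrete inputs with a common atom \cite[Theorem~3.1]{H}. Testing a competitor on dyadic intervals is also his idea. Approximating the diagonal by the cubes of a grid is a standard device. The uniqueness step is a limiting form of the fact that one probability measure cannot lie below another without being equal to it; this fact underlies the balancing in \cite{HD,HM} and the minimax property of Shtarkov's normalized maximum likelihood distribution \cite{S}. The contribution here is to make the conditioning exact for all inputs covered by the theorem, and to base the whole proof on it.

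\section{Definition and Representation of Conflations}

In what follows, $\calp$ is the set of Borel probability measures on $\bbr$, $\|\mu\|$ is the total mass of a measure $\mu$, $\delta_x$ is the unit mass at $x$, and $I_C$ is the indicator of $C$. Sub-probability measures $\nu_j$ converge {\it vaguely} to $\nu$ if $\int g\,d\nu_j\to\int g\,d\nu$ for every continuous $g$ vanishing at infinity; such limits are unique. For $j\in\bbn$ and $k\in\bbz$, let $D_{j,k}=((k-1)2^{-j},k2^{-j}]$. A {\it common atom} of $P_1,\dots,P_n$ is a point $x$ with $P_i(\{x\})>0$ for every $i$.

\begin{dfn}[\cite{H}]\label{dfn:conf}
For $P_1,\dots,P_n\in\calp$ and $j\in\bbn$, put
$$\mu_j=\mu_j(P_1,\dots,P_n)=\sum_{k\in\bbz}\Bigl(\prod_{i=1}^nP_i(D_{j,k})\Bigr)\delta_{k2^{-j}},$$
and write $\mu_\infty$ for the vague limit of $\mu_j$. The {\it conflation} $\&(P_1,\dots,P_n)$ is the vague limit of $\mu_j/\|\mu_j\|$, provided that this limit exists and belongs to $\calp$.
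\end{dfn}

The following lemma shows that $\mu_\infty$ always exists, and identifies it.

\begin{lem}\label{lem:rep}
Let $X_1,\dots,X_n$ be independent with distributions $P_1,\dots,P_n\in\calp$. Then
\begin{itemize}
\item[\rm(i)] $\mu_j\to\mu_\infty$ vaguely and $\|\mu_j\|\to\|\mu_\infty\|$, where for Borel $A$
$$\mu_\infty(A)=\Pr(X_1=\cdots=X_n\in A);$$
in particular (the case $n=1$), $\mu_j(Q)\to Q$ vaguely for every $Q\in\calp$;
\item[\rm(ii)] if $n\ge2$, then $\mu_\infty(A)=\sum_{x\in A}\prod_{i=1}^nP_i(\{x\})$.
\end{itemize}
\end{lem}

\begin{proof}
Let $r_j(x)=k2^{-j}$ for $x\in D_{j,k}$, and consider the events
$$C_j=\{r_j(X_1)=\cdots=r_j(X_n)\},\qquad C=\{X_1=\cdots=X_n\}.$$
Since $r_j(x)\to x$, distinct numbers have distinct roundings for all large $j$, so $I_{C_j}\to I_C$ pointwise. For bounded continuous $g$, independence and bounded convergence give
\begin{equation}\label{eq:limit}
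\int g\,d\mu_j=E\bigl[g(r_j(X_1))I_{C_j}\bigr]\longrightarrow E\bigl[g(X_1)I_C\bigr].
\end{equation}
This proves (i), the convergence of the masses being the case $g\equiv1$.

For (ii), Fubini's theorem gives $\mu_\infty(A)=\int_A\prod_{i=2}^nP_i(\{x\})\,dP_1(x)$, and the integrand vanishes off the countable set of atoms of $P_2$.
\end{proof}

\section{Minimax Loss of Shannon Information}

The Shannon information of an event of probability $p$ is $-\log_2p$. Thus the observation that all $n$ experiments fall in $A$ carries $-\log_2\prod_iP_i(A)$ bits, while under a summary $Q$ the event $A$ carries $-\log_2Q(A)$ bits. The loss is the difference.

\begin{dfn}[\cite{H}]\label{dfn:loss}
Given $P_1,\dots,P_n\in\calp$, the {\it loss} of $Q\in\calp$ on a Borel set $A$, and the {\it maximum loss} of $Q$, are
$$\ell(Q,A)=\log_2\frac{Q(A)}{\prod_{i=1}^nP_i(A)}\qquad\hbox{and}\qquad L(Q)=\sup_A\ell(Q,A),$$
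where $0/0=1$, $a/0=\infty$ for $a>0$, $\log_20=-\infty$ and $\log_2\infty=\infty$.
\end{dfn}

\remk The convention for $a/0$ is left implicit in \cite[Definition~4.2]{H}. It is needed for uniqueness: if such events were ignored, then for $P_1=P_2=\delta_0$ every $Q$ would have maximum loss zero.

\begin{thm}[Hill {\cite[Theorem~4.3]{H}}]\label{thm:main}
Let $P_1,\dots,P_n\in\calp$, and suppose that $c=\|\mu_\infty\|>0$. Then
\begin{itemize}
\item[\rm(i)] $\&(P_1,\dots,P_n)$ exists;
\item[\rm(ii)] each $Q\in\calp$ has $\ell(Q,A)\ge\log_2(1/c)$ for some Borel set $A$, and hence $L(Q)\ge\log_2(1/c)$; and
\item[\rm(iii)] $L(Q)=\log_2(1/c)$ if and only if $Q=\&(P_1,\dots,P_n)$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:rep}(i), $\mu_j/\|\mu_j\|$ converges vaguely to the probability measure $Q^*=\mu_\infty/c$, which proves (i).

Since $0<c\le1$, the inequality $\ell(Q,A)\le\log_2(1/c)$ is equivalent to
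\begin{equation}\label{eq:dom}
c\,Q(A)\le\prod_{i=1}^nP_i(A).
\end{equation}
The measure $Q^*$ satisfies \eqref{eq:dom} for every Borel set $A$, because
\begin{equation}\label{eq:incl}
\{X_1=\cdots=X_n\in A\}\subset\{X_1\in A,\dots,X_n\in A\}.
\end{equation}
Its loss equals $\log_2(1/c)$ on some event. If $n=1$, take $A=\bbr$. If $n\ge2$, there is a common atom $x$ by Lemma~\ref{lem:rep}(ii), and for $A=\{x\}$ the two events in \eqref{eq:incl} coincide and have positive probability.

Conversely, suppose that $Q\in\calp$ satisfies \eqref{eq:dom} for every $A$. Taking $A=D_{j,k}$ shows that $\mu_j-c\,\mu_j(Q)$ is a nonnegative measure. Its total mass is $\|\mu_j\|-c$, which tends to $0$. So $\mu_j$ and $c\,\mu_j(Q)$ have the same vague limit, that is, $cQ^*=cQ$. Every $Q\ne Q^*$ therefore has $\ell(Q,A)>\log_2(1/c)$ for some $A$, and this completes the proof of (ii) and (iii).
\end{proof}

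The next corollary contains the discrete results \cite[Theorem~3.1 and Corollary~4.4]{H}, but does not require the inputs to be discrete.

\begin{coro}\label{cor:atoms}
If $n\ge2$ and $P_1,\dots,P_n\in\calp$ have a common atom, then
$$\&(P_1,\dots,P_n)=\frac{\sum_x\prod_{i=1}^nP_i(\{x\})\,\delta_x}{\sum_x\prod_{i=1}^nP_i(\{x\})}.$$
This is the conditional distribution of $X_1$ given $X_1=\cdots=X_n$, and it is the unique minimizer of $L$ over $\calp$.
\end{coro}

\begin{proof}
By Lemma~\ref{lem:rep}(ii), $c>0$. Apply Theorem~\ref{thm:main}, and substitute the two formulas of the lemma into $Q^*=\mu_\infty/c$.
\end{proof}

\begin{exam}
Write $U(a,b)$ for the uniform distribution on $(a,b)$, and let $P_1=\frac12\delta_0+\frac14\delta_1+\frac14U(0,1)$ and $P_2=\frac14\delta_0+\frac14\delta_1+\frac12U(0,1)$. Then $\mu_\infty=\frac18\delta_0+\frac1{16}\delta_1$, so $\&(P_1,P_2)=\frac23\delta_0+\frac13\delta_1$, and the least possible maximum loss is $\log_2\frac{16}3$ bits.
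\end{exam}

\section{Distributions without Common Atoms}

This section, which plays no part in the proof above, describes what happens when $c=0$. The same comparison of masses shows that the hypothesis of Theorem~\ref{thm:main} cannot be weakened.

\begin{thm}\label{thm:zero}
If $n\ge2$ and $P_1,\dots,P_n\in\calp$ have no common atom, then $L(Q)=\infty$ for every $Q\in\calp$.
\end{thm}

\begin{proof}
If $L(Q)<\infty$, there is a $t>0$ with $t\,Q(D_{j,k})\le\prod_iP_i(D_{j,k})$ for all $j$ and $k$. Summing over $k$ gives $t\le\|\mu_j\|$. But $\|\mu_j\|\to0$ by Lemma~\ref{lem:rep}.
\end{proof}

In particular, for two or more inputs with densities $f_1,\dots,f_n$, optimality must be understood through discrete approximations, as in \cite[Theorem~4.5]{H}, or through ratios of densities, as in the argument of \cite{HM}. Existence also needs care in this case. It is asserted in \cite[Theorem~3.3]{H} under the sole condition $0<\int\prod_if_i<\infty$, but the next example shows that a further assumption is required.

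\begin{exam}\label{ex:ac}
Let $\ep_k=2^{-3k-1}$, and
\begin{align*}
P_1&=\tfrac12U(0,1)+\sum_{k\ge1}2^{-k-1}U(k,k+\ep_k),\\
P_2&=\tfrac12U(0,1)+\sum_{k\ge1}2^{-k-1}U(k+\ep_k,k+2\ep_k).
\end{align*}
Then $f_1f_2=\frac14I_{(0,1)}$ almost everywhere, and $\mu_j((0,1])=2^{-j-2}$. The two intervals with index $k$ lie in a single dyadic interval of length $2^{-j}$ if $j\le3k$, and are separated by a grid point if $j>3k$. So $\mu_j((k,k+1])$ is $4^{-k-1}$ in the first case and $0$ in the second. Taking $k=\lceil j/3\rceil$ gives $\|\mu_j\|\ge2^{-2j/3-4}$, and hence
$$\frac{\mu_j((-\infty,j/3])}{\|\mu_j\|}\le\frac{2^{-j-2}}{2^{-2j/3-4}}=2^{2-j/3}\longrightarrow0.$$
Thus $\mu_j/\|\mu_j\|$ tends vaguely to the zero measure, and $\&(P_1,P_2)$ does not exist.
\end{exam}

\remk It is enough to assume in addition that $f_2,\dots,f_n$ are bounded, as they are for normal inputs. Let $D_j(x)$ be the interval $D_{j,k}$ containing $x$. For bounded continuous $g$, the equality in \eqref{eq:limit} gives
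$$2^{j(n-1)}\int g\,d\mu_j=\int g(r_j(x))f_1(x)\prod_{i=2}^n\bigl(2^jP_i(D_j(x))\bigr)\,dx.$$
By Lebesgue's differentiation theorem and dominated convergence, the right side tends to $\int g\prod_if_i$. Dividing by the case $g\equiv1$ shows that the conflation exists and has density $\prod_if_i/\int\prod_if_i$.

\end{document}
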